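# Sharp maximal gap conditions for scattered data approximation with Neumann boundary conditions on planar convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least squares approximation by cosine polynomials on an interval is well conditioned when the gaps between the nodes stay below the Nyquist spacing. The proof uses Wirtinger's inequality, which fails for point samples in higher dimensions. We prove a second order substitute in the plane. Let $D$ be a bounded convex planar domain in which every point is within distance $\delta$ of a node. If $f\in H^2(D)$ satisfies the Neumann boundary condition and vanishes at the nodes, then $\|f\|_2\le(2\delta/\pi)^2\|\Delta f\|_2$. The constant is optimal on every such domain. As a consequence, least squares approximation by Neumann eigenfunctions of frequency at most $\Omega$, with Voronoi weights, is stable whenever $\Omega\delta<\pi/2$. The bound on the condition number depends only on $\Omega\delta$, and $\pi/2$ cannot be increased. We also obtain the optimal error constants for spline interpolation with Neumann boundary conditions on these domains. For convex domains of any dimension we bound the condition number under the stronger assumption $\Omega\delta<\log2$.

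## 1. Introduction

Anyone who fits a function to scattered samples $f(x_j)$ would like to know in advance whether the nodes determine the fit stably. The most accessible information about the nodes is their covering radius $\delta$, the largest distance from a point of the domain to the nearest node.

On an interval this number tells us a great deal. Gröchenig [10] used Wirtinger's inequality to show that functions of frequency at most $\Omega$ are stably determined by their weighted samples when

$$\Omega\delta<\pi/2. \tag{1.1}$$

Grishin and Strohmer [8] imposed Neumann instead of periodic boundary conditions in order to reduce boundary effects. They proved that (1.1) also controls the condition number for the resulting cosine polynomials. They pointed out that in several variables even the invertibility of the system matrix is delicate, and that the available estimates are not sharp.

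There is a simple reason for this. A point of the plane has zero capacity, so no inequality $\|f\|\le C\|\nabla f\|$ can hold for all functions that vanish at the nodes. On $\mathbb R^d$, Beurling [3] nevertheless proved that (1.1) is sufficient; see also [19]. Adcock, Gataric and Hansen [1] obtained the version with Voronoi weights, with explicit constants when $\Omega\delta<\log2$. These proofs treat a bandlimited function as an entire function, and they pass to rectangles by reflection.

On a general domain the natural replacements for the cosines are the Neumann eigenfunctions, which have no such extension. Sampling theorems for sums of eigenfunctions on manifolds, such as those in [7, 20], require $\Omega\delta$ to be below an unspecified constant that depends on the geometry. On convex domains the constant $\pi/2$ is known in two related situations. If the data are averages over the Voronoi cells, it follows from the Payne–Weinberger inequality [21]. For a single eigenfunction, the Li–Yau gradient estimate gives a zero-free ball of radius $\pi/(2\Omega)$; see [14] and [5, Proposition 2.3]. Neither argument covers point values of sums of eigenfunctions.

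A parallel problem occurs in spline theory. The error analysis of thin-plate splines rests on inequalities $\|f\|\le C\delta^m|f|_{H^m}$ for functions with scattered zeros [6, 16, 18]. Accurate constants are available on individual triangles [12], but to our knowledge the best $C$ has not been determined in more than one variable.

This leads to three questions. What replaces Wirtinger's inequality in the plane? Is (1.1) sufficient on domains that have no reflection symmetry? Can the condition number be bounded independently of the shape of the domain?

We answer them for all bounded convex planar domains. The replacement is

$$\|f\|\le\Big(\frac{2\delta}{\pi}\Big)^2\|\Delta f\|, \tag{1.2}$$

for functions that satisfy the Neumann condition and vanish at the nodes. It implies that (1.1) is sufficient at every frequency. No smoothness of the boundary and no separation of the nodes is needed.

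In Section 2 we set up the least squares problem and prove a bound that holds in all dimensions for $\Omega\delta<\log2$. Section 3 contains the proof of (1.2). In Section 4 we bound the condition number in the plane under (1.1) and show that the constants are optimal. Section 5 treats two examples, cosine polynomials and splines.

Our proof of (1.2) uses the solution of an auxiliary Monge–Ampère equation. Proving a sharp inequality by solving an auxiliary Neumann problem is a familiar strategy from isoperimetry [4]. The relation between Voronoi cells and gradients of convex functions is also well known [2]. The new ingredient is the pointwise inequality in Lemma 3.2.

## 2. Nonuniform sampling, Neumann eigenfunctions, and condition numbers

Let $D\subset\mathbb R^d$ be bounded, open and convex. All functions are real, and $\|\cdot\|$ is the norm of $L^2(D)$. Let $L=-\Delta$ be the Neumann Laplacian, the self-adjoint operator associated with the form $\int_D|\nabla f|^2$ on $H^1(D)$. Let $\phi_k$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_k$. These functions are continuous on $\overline D$. For $\Omega>0$ set

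$$\mathcal P_\Omega=\operatorname{span}\{\phi_k:\lambda_k\le\Omega^2\}.$$

Let $X=\{x_1,\dots,x_r\}\subset\overline D$ be a nonempty set of distinct nodes. For $x\in\overline D$ let $\hat x$ be a nearest node. The covering radius and the Voronoi weights are

$$\delta=\max_{x\in\overline D}|x-\hat x|,\qquad w_j=|\{x\in D:\hat x=x_j\}|.$$

Given data $s_j$, we minimize $\sum_jw_j|p(x_j)-s_j|^2$ over $p\in\mathcal P_\Omega$. The matrix of the normal equations is $A=V^TV$, where $V_{j,k}=\sqrt{w_j}\,\phi_k(x_j)$. If $p=\sum c_k\phi_k$, then $|c|=\|p\|$ and

$$\langle Ac,c\rangle=\sum_{j=1}^rw_jp(x_j)^2=\int_Dp(\hat x)^2\,dx. \tag{2.1}$$

We write $\kappa(A)$ for the condition number, with $\kappa(A)=\infty$ if $A$ is singular. For $D=(0,1)$ and $\Omega=\pi M$ this is the problem studied in [8], and (1.1) is the maximal gap condition used there.

We need Wang's Harnack inequality for the heat semigroup $\mathcal H_t=e^{-tL}$. For bounded $G$, $t>0$ and $x,y\in\overline D$ it states that

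$$(\mathcal H_tG(y))^2\le e^{|x-y|^2/2t}\,\mathcal H_t(G^2)(x). \tag{2.2}$$

It is proved in [22] for smooth convex boundaries, and in [13] for $RCD(0,\infty)$ spaces, a class that contains all convex bodies.

Put $v=\mathcal H_tG$, $W=\mathcal H_t(G^2)-v^2$ and $E=e^{|x-y|^2/2t}$. Applying (2.2) to $G-v(x)+\beta$ gives

$$(v(y)-v(x)+\beta)^2\le E\,(W(x)+\beta^2)\qquad\text{for all }\beta\in\mathbb R.$$

For $x\ne y$ we choose $\beta=(v(y)-v(x))/(E-1)$. Since $\mathcal H_t$ preserves integrals, we obtain

$$|v(y)-v(x)|^2\le\big(e^{|x-y|^2/2t}-1\big)W(x),\qquad\int_DW=\|G\|^2-\|v\|^2. \tag{2.3}$$

**Theorem 2.1.** *Let $D\subset\mathbb R^d$ be a bounded convex domain, and put $\theta=\Omega\delta$.*

*(i) The largest eigenvalue of $A$ is at most $e^{2\theta}$.*

*(ii) If $\theta<\log2$, the smallest eigenvalue is at least $(2-e^\theta)^2$. Hence $\kappa(A)\le e^{2\theta}/(2-e^\theta)^2$.*

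*Proof.* For $p\in\mathcal P_\Omega$ let $G=e^{tL}p$. Then $\mathcal H_tG=p$ and $\|G\|\le e^{t\Omega^2}\|p\|$. Integrating (2.3) with $y=\hat x$ gives

$$\int_D|p(\hat x)-p(x)|^2dx\le\big(e^{\delta^2/2t}-1\big)\big(e^{2t\Omega^2}-1\big)\|p\|^2.$$

For $t=\delta/(2\Omega)$ the right side is $(e^\theta-1)^2\|p\|^2$. Both claims follow from (2.1) and the triangle inequality. ∎

**Remark.** These are the constants found in [1] on $\mathbb R^d$ by Taylor expansion. The argument bounds the oscillation of $p$ on the Voronoi cells, and reaching $\pi/2$ requires a different idea.

## 3. A second order Wirtinger inequality in the plane

From now on $d=2$. On a convex domain $\operatorname{dom}L$ embeds continuously in $H^2(D)$ [9, Section 3.2], and therefore in $C(\overline D)$.

**Theorem 3.1.** *Let $D\subset\mathbb R^2$ be a bounded convex domain, and let $X\subset\overline D$ be a finite set with covering radius $\delta$. If $f\in\operatorname{dom}L$ vanishes on $X$, then*

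$$\|f\|\le(2\delta/\pi)^2\,\|\Delta f\|.$$

We will construct a vector field $\Phi$, quadratic in $f$, such that $|\nabla^2f|^2-f^2+\operatorname{div}\Phi$ is nonnegative up to a term that concentrates at the nodes. Here $|\cdot|$ is the Frobenius norm. The construction takes two lemmas.

### 3.1. A pointwise inequality

For a symmetric $2\times2$ matrix $S$ write $S[v,v']=v^TSv'$, and let $S^*=(\operatorname{tr}S)I-S$ be its cofactor matrix. Then $S^*S=(\det S)I$ and $\operatorname{tr}S^*=\operatorname{tr}S$. If $S\succeq0$, then $S^*\succeq0$. If $S$ is the Hessian of a $C^3$ function, the rows of $S^*$ are divergence free.

For $0<\rho<\pi/2$ define

$$t=\tan\frac\rho2,\quad T=\tan\rho,\quad\nu=1-t^2,\quad a=\frac{2t}\rho,\quad b=\frac{(2-a)T}\rho,\quad g=\frac{aT}\rho.$$

Note that $\nu T=2t=\rho a$. With primes denoting derivatives in $\rho$, we have

$$\begin{aligned}\nu'+\rho a&=t\nu,&\rho a'&=1+t^2-a,\\ \rho g'&=b-g+aT^2,\qquad&\rho b'&=2-2b+(2-a)T^2.\end{aligned} \tag{3.1}$$

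The first two identities follow from $t'=(1+t^2)/2$. For the third, differentiate $\rho g=aT$ and use $a=\nu T/\rho$. The fourth follows from the third and $\rho(b+g)=2T$.

Since $a=t/\arctan t$ and $t/(1+t^2)\le\arctan t\le t$, we have $1\le a\le1+t^2$. Consequently

$$a'\ge0,\qquad2-a\ge\nu,\qquad b=\frac{1-(a-1)^2}{\nu}\ge1+t^2,\qquad g=\frac{a^2}\nu\ge b. \tag{3.2}$$

In particular $g$ is increasing.

**Lemma 3.2.** *Let $0<R<\pi/2$, and let $f$ and $u$ be $C^3$ functions on a planar domain. Put*

$$H=\nabla^2f,\qquad Z=-\tfrac12\nabla u,\qquad P=I+\tfrac12\nabla^2u,$$

*and assume that*

$$P\succeq0,\qquad u\ge0,\qquad u+|Z|^2<R^2. \tag{3.3}$$

*Evaluate $\nu,a,b,g$ at $\rho=\sqrt{R^2-u}$ and set*

$$\Phi=\nu H^*\nabla f+2f\nabla f-a\big(|\nabla f|^2Z-(Z\cdot\nabla f)\nabla f\big)+f^2\big(bZ+gP^*Z\big).$$

*Then*

$$f^2\le|H|^2+2g(R)f^2\det P+\operatorname{div}\Phi. \tag{3.4}$$

*Proof.* Let $N=\nabla\rho=Z/\rho$ and $\mu=|N|$. By (3.3), $0<\rho\le R$ and $\mu<1$. We have $\nabla Z=I-P$, and $P$ is the Hessian of $(u+|x|^2)/2$. Write $Y=|\nabla f|^2Z-(Z\cdot\nabla f)\nabla f$. The product rule gives

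$$\begin{aligned}
\operatorname{div}(\nu H^*\nabla f)&=2\nu\det H+\nu'H^*[\nabla f,N],\\
\operatorname{div}(2f\nabla f)&=2|\nabla f|^2+2f\Delta f,\\
\operatorname{div}(-aY)&=-a|\nabla f|^2+aP^*[\nabla f,\nabla f]+\rho aH^*[\nabla f,N]\\
&\qquad-\rho a'\big(\mu^2|\nabla f|^2-(N\cdot\nabla f)^2\big),\\
\operatorname{div}(bf^2Z)&=2\rho bf\,N\cdot\nabla f+\big(\rho b'\mu^2+2b-b\operatorname{tr}P\big)f^2,\\
\operatorname{div}(gf^2P^*Z)&=2\rho gfP^*[\nabla f,N]+\big(\rho g'P^*[N,N]+g\operatorname{tr}P-2g\det P\big)f^2.
\end{aligned}$$

Therefore

$$|H|^2-f^2+2gf^2\det P+\operatorname{div}\Phi=Q_0+Q_1,$$

where $Q_1$ collects the terms linear in $P$ and $Q_0$ collects those without $P$. Since $g(\rho)\le g(R)$, it suffices to show that both are nonnegative.

Put $\xi=\nabla f+TfN$. The third identity in (3.1) gives

$$Q_1=aP^*[\xi,\xi]+(g-b)\big(\operatorname{tr}P^*-P^*[N,N]\big)f^2.$$

This is nonnegative because $P^*\succeq0$, $|N|<1$ and $g\ge b$.

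To treat $Q_0$ at a given point, choose orthonormal coordinates in which $N=(\mu,0)$ at that point, and denote partial derivatives by subscripts. By the first identity in (3.1),

$$\begin{aligned}Q_0={}&|H|^2+2\nu\det H+2f\Delta f+t\nu\mu(f_{22}f_1-f_{12}f_2)+(2-a)|\nabla f|^2\\&-\mu^2\rho a'f_2^2+2(2-a)T\mu ff_1+(2b-1+\mu^2\rho b')f^2.\end{aligned}$$

Here $\xi_1=f_1+\mu Tf$. Using the last identity in (3.1), together with $\nu T=2t$ and $\nu+t^2=1$, we can rewrite $Q_0$ as

$$\begin{aligned}Q_0={}&(f_{11}+\nu f_{22}+f)^2+t^2\nu f_{22}^2\\
&+\big[t^2\mu^2f_{22}^2+t\nu\mu f_{22}\xi_1+(2-a)\xi_1^2\big]\\
&+(1-\mu^2)\big[t^2f_{22}^2+2t^2f_{22}f+2(b-1)f^2\big]\\
&+\big[2t^2f_{12}^2-t\nu\mu f_{12}f_2+(2-a-\mu^2\rho a')f_2^2\big].\end{aligned}$$

Each bracket is a nonnegative quadratic form. For the first, $4(2-a)\ge4\nu\ge\nu^2$. For the second, $b-1\ge t^2$. For the third, $2-a-\mu^2\rho a'\ge2-a-\rho a'=\nu$ and $8\nu\ge\nu^2\mu^2$. ∎

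### 3.2. An auxiliary Monge–Ampère equation

We now look for a function $u$ that satisfies (3.3), almost satisfies the Neumann condition, and has $\det P$ concentrated near $X$. We use the following special case of a theorem of Lions, Trudinger and Urbas [15, Theorem 1.1].

*Let $D$ be bounded, smooth and uniformly convex, with outer unit normal $n$. Let $F\in C^\infty(\overline D\times\mathbb R)$ be positive and nondecreasing in its last variable, let $h\in C^\infty(\partial D)$, and let $\alpha>0$. Then the problem*

$$\det\nabla^2\varphi=F(x,\varphi)\ \text{ in }D,\qquad\partial_n\varphi+\alpha\varphi=h\ \text{ on }\partial D$$

*has a convex solution $\varphi\in C^3(\overline D)$.*

Fix a smooth function $\psi\ge0$ on $\overline D$ that vanishes on $X$. We apply the theorem to $\varphi=(u+|x|^2)/2$. For each $K\ge1$ it provides $u=u_K\in C^3(\overline D)$, with $P$ positive definite, such that

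$$\det P=\tfrac12e^{K(u-\psi)}\ \text{ in }D,\qquad Z\cdot n=u/K\ \text{ on }\partial D. \tag{3.5}$$

**Lemma 3.3.** *Let $D$ be smooth and uniformly convex, and let $m_K=\max u_K$. Then*

$$u\ge0,\qquad u+|Z|^2\le m_K,\qquad\int_D\det P\le\pi\big(\operatorname{diam}D+\sqrt{m_K}\big)^2,$$

*and $\limsup_{K\to\infty}m_K\le\delta^2$.*

*Proof.* Suppose that the minimum of $u$ is negative. It cannot be attained on the boundary, because there $\partial_nu=-2u/K>0$. At an interior minimum $P\succeq I$, whereas (3.5) gives $\det P<1$. Hence $u\ge0$.

Let $x_0$ be a maximum point of $u+|Z|^2$. The gradient of this function is $-2PZ$. If $x_0\in D$, then $PZ=0$ at $x_0$. If $x_0\in\partial D$, then $-2PZ$ is a nonnegative multiple of $n$, and $Z\cdot n\ge0$ gives $P[Z,Z]\le0$. In both cases $Z(x_0)=0$, since $P$ is positive definite. It follows that $u+|Z|^2\le u(x_0)=m_K$.

The map $\nabla\varphi=x-Z$ is injective and has Jacobian $\det P$. It moves points by at most $\sqrt{m_K}$. This proves the bound on $\int_D\det P$.

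Since $\varphi$ is convex and $\nabla u(x_0)=0$, we have

$$u(x)\ge m_K-|x-x_0|^2\qquad(x\in\overline D).$$

Given $\eta>0$, choose $\sigma>0$ so that $(\delta+\sigma)^2+\psi\le\delta^2+\eta$ on each of the sets $D_j=D\cap B(x_j,\sigma)$. Some node $x_j$ is within distance $\delta$ of $x_0$, and on the corresponding $D_j$ we have $u-\psi\ge m_K-\delta^2-\eta$. Thus

$$\tfrac12\min_j|D_j|\;e^{K(m_K-\delta^2-\eta)}\le\pi\big(\operatorname{diam}D+\sqrt{m_K}\big)^2.$$

For large $K$ this forces $m_K\le\delta^2+2\eta$. ∎

### 3.3. Proof of Theorem 3.1

We show that if $\delta<R<\pi/2$, then every $f\in\operatorname{dom}L$ satisfies

$$\|f\|^2\le\|\Delta f\|^2+2\pi g(R)(\operatorname{diam}D+R)^2\max_Xf^2. \tag{3.6}$$

The theorem follows by dilating $D$ by a factor $k<\pi/(2\delta)$ and letting $k\to\pi/(2\delta)$.

*Step 1: the boundary terms.* Assume that $D$ is smooth and uniformly convex, and that $f\in C^\infty(\overline D)$ satisfies $\partial_nf=0$. By Lemma 3.3, the function $u=u_K$ satisfies (3.3) for large $K$.

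Let $s$ be arc length on $\partial D$, let $\tau$ be the unit tangent, and let $\gamma>0$ be the curvature. Thus $\partial_sn=\gamma\tau$ and $\partial_s\tau=-\gamma n$. Write $f_\tau=\nabla f\cdot\tau$ and $Z_\tau=Z\cdot\tau$. Differentiating the conditions $\nabla f\cdot n=0$ and $Z\cdot n=u/K$ along the boundary gives

$$H[\tau,n]=-\gamma f_\tau,\qquad P[\tau,n]=(\gamma+2/K)Z_\tau.$$

Hence $H^*[\nabla f,n]=\gamma f_\tau^2$, and

$$P^*[Z,n]=\frac uKP[\tau,\tau]-\Big(\gamma+\frac2K\Big)Z_\tau^2\le\frac uKP[\tau,\tau].$$

Since $\nu\le1$, $b\le g\le g(R)$ and $0\le u<R^2$, we obtain

$$\begin{aligned}\Phi\cdot n&=\nu\gamma f_\tau^2-\frac{au}Kf_\tau^2+f^2\Big(\frac{bu}K+gP^*[Z,n]\Big)\\&\le\gamma f_\tau^2+\frac{R^2g(R)}K\big(1+P[\tau,\tau]\big)f^2.\end{aligned}$$

Integrating $\partial_sZ_\tau=1-P[\tau,\tau]-\gamma u/K$ over the closed curve $\partial D$ shows that $\int_{\partial D}P[\tau,\tau]\le|\partial D|$. As $P[\tau,\tau]\ge0$, it follows that

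$$\int_{\partial D}\Phi\cdot n\le\int_{\partial D}\gamma f_\tau^2+O(1/K).$$

Integrating $\operatorname{div}(H^*\nabla f)=(\Delta f)^2-|H|^2$ gives the classical identity

$$\int_D|H|^2+\int_{\partial D}\gamma f_\tau^2=\|\Delta f\|^2. \tag{3.7}$$

So the integral of (3.4) over $D$ yields

$$\|f\|^2\le\|\Delta f\|^2+2g(R)\int_Df^2\det P+O(1/K). \tag{3.8}$$

*Step 2: concentration at the nodes.* On the set $\{\psi>R^2\}$ we have $\det P\le e^{K(m_K-R^2)}$, which tends to zero as $K\to\infty$. By Lemma 3.3,

$$\limsup_{K\to\infty}\int_Df^2\det P\le\pi(\operatorname{diam}D+R)^2\max_{\{\psi\le R^2\}}f^2.$$

Take $\psi(x)=\ell\prod_j|x-x_j|^2$. As $\ell\to\infty$, the sets $\{\psi\le R^2\}$ shrink to $X$. Letting first $K$ and then $\ell$ tend to infinity in (3.8) proves (3.6) in the smooth case.

*Step 3: general domains.* Let $D$ be any bounded convex domain, and put $h=f+Lf$. Both sides of (3.6) depend continuously on $h\in L^2(D)$, so we may assume that $h\in C_c^\infty(D)$.

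Choose smooth uniformly convex domains $D^{(i)}\supset\overline D$ that converge to $D$ in Hausdorff distance. Let $f_i$ be the smooth solution of $f_i-\Delta f_i=h$ in $D^{(i)}$ with Neumann boundary condition. The energy estimate and (3.7) bound the norms $\|f_i\|_{H^2(D^{(i)})}$. The maximum principle gives $|f_i|\le\max|h|$.

A subsequence therefore converges weakly in $H^2(D)$ and uniformly on $\overline D$. Testing the equation against smooth functions on $\mathbb R^2$, and using $|D^{(i)}\setminus D|\to0$, shows that the limit is $f$. Along this subsequence

$$\|\Delta f_i\|_{L^2(D^{(i)})}=\|f_i-h\|_{L^2(D^{(i)})}\to\|f-h\|=\|\Delta f\|.$$

For large $i$ the covering radius of $X$ in $D^{(i)}$ is less than $R$. We apply (3.6) to $f_i$ on $D^{(i)}$ and pass to the limit. ∎

## 4. Two-dimensional scattered data approximation

Every $p\in\mathcal P_\Omega$ satisfies $\|\Delta p\|\le\Omega^2\|p\|$. Theorem 3.1 therefore shows at once that $A$ is invertible under (1.1). The next theorem makes this quantitative and shows that the constants are optimal.

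**Theorem 4.1.** *Let $D\subset\mathbb R^2$ be a bounded convex domain.*

*(i) If $\Omega\delta<\pi/2$, then*

$$\kappa(A)\le C\,(\pi/2-\Omega\delta)^{-6},$$

*where $C$ is an absolute constant.*

*(ii) The factor $(2/\pi)^2$ in Theorem 3.1 is the smallest one that is valid on $D$ for all $X$.*

*(iii) For every $\theta>\pi/2$ there are frequencies $\Omega_k$ and sets $X_k\subset\overline D$, with covering radii $\delta_k$, such that $\Omega_k\delta_k\le\theta$ and the corresponding condition numbers tend to infinity.*

*Proof.* (i) We will subtract a small correction from $p$ to make it vanish on a subset of the nodes. The letters $C_1,C_2$ denote absolute constants.

We first build cutoff functions by the standard heat flow construction, cf. [17]. Let $z\in\overline D$ and $\sigma>0$. We claim that there is $\chi\in\operatorname{dom}L$, with $0\le\chi\le1$, that equals $1$ for $|x-z|\le2\sigma$, equals $0$ for $|x-z|\ge4\sigma$, and satisfies

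$$\|\chi\|+\sigma^2\|\Delta\chi\|\le C_1|D\cap B(z,\sigma)|^{1/2}. \tag{4.1}$$

Let $G$ be the radial function that has these prescribed values and is linear in $|x-z|$ between them. Its Lipschitz constant is $1/(2\sigma)$. Put $v=\mathcal H_tG$ with $t=\sigma^2/9$.

For $y\in\overline D$, the function $|x-y|^2+4t$ solves the heat equation in $(x,t)$. By convexity its outer normal derivative is nonnegative. The comparison principle gives $\mathcal H_t(|\cdot-y|^2)(y)\le4t$, and hence $|v-G|\le\sqrt t/\sigma=1/3$.

Fix a smooth function $\eta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Then $\chi=\eta(v)$ has the prescribed values. By (2.3) we have $|\nabla v|^2\le W/(2t)$, where $0\le W\le1$ and $\int_DW\le\|G\|^2$. Also $\|\Delta v\|\le\|G\|/t$. So $\chi\in\operatorname{dom}L$, and

$$\|\Delta\chi\|=\big\|\eta'(v)\Delta v+\eta''(v)|\nabla v|^2\big\|\le C_2\sigma^{-2}\|G\|.$$

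Both $\|G\|^2$ and $\|\chi\|^2$ are at most $|D\cap B(z,4\sigma)|$. By convexity this area is at most $16|D\cap B(z,\sigma)|$, which proves (4.1).

Now let $p\in\mathcal P_\Omega$, and put

$$\Sigma^2=\sum_jw_jp(x_j)^2,\qquad\varepsilon=\frac\pi2-\Omega\delta,\qquad\sigma=\frac{\varepsilon}{20\Omega}.$$

Choose a maximal subset $\{z_i\}$ of $X$ with mutual distances at least $8\sigma$, and let $\chi_i$ be the corresponding cutoffs. Among the nodes within distance $2\sigma$ of $z_i$, let $y_i$ be one at which $|p|$ is smallest. If $x\in D\cap B(z_i,\sigma)$, then $|\hat x-z_i|\le2\sigma$. Thus (2.1) gives

$$\sum_i|D\cap B(z_i,\sigma)|\,p(y_i)^2\le\Sigma^2.$$

The balls $B(z_i,4\sigma)$ are disjoint. So $q=\sum_ip(y_i)\chi_i$ satisfies $\|q\|\le C_1\Sigma$ and $\|\Delta q\|\le C_1\sigma^{-2}\Sigma$.

The function $p-q$ vanishes on $\{y_i\}$. This set has covering radius at most $\delta'=\delta+10\sigma$, and $2\Omega\delta'/\pi=1-\varepsilon/\pi$. By Theorem 3.1,

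$$\begin{aligned}\|p\|&\le\|q\|+(2\delta'/\pi)^2\big(\Omega^2\|p\|+\|\Delta q\|\big)\\&\le(1-\varepsilon/\pi)\|p\|+C_1\big(1+400\varepsilon^{-2}\big)\Sigma.\end{aligned}$$

Hence the smallest eigenvalue of $A$ is at least a positive absolute constant times $\varepsilon^6$. By Theorem 2.1 the largest is at most $e^\pi$.

(ii) Fix a nonzero $\chi\in C_c^\infty(D)$ and a unit vector $e$, and put

$$f_k(x)=\chi(x)\sin(k\,e\cdot x).$$

For large $k$, every point of $\overline D$ is within distance $\pi/(2k)$ of a zero of $f_k$ in $\overline D$. So $f_k$ vanishes on a finite set $X_k$ with covering radius $\delta_k\le\pi/(2k)+k^{-2}$. Since $\|f_k\|^2\to\|\chi\|^2/2$ and $\|\Delta f_k\|=(k^2+O(k))\|f_k\|$, the claim follows.

(iii) Choose $\beta>1$ with $\beta\pi/2<\theta$, and let $\Omega_k=\beta k$. Then $\Omega_k\delta_k\le\theta$ for large $k$. Let $p_k$ be the orthogonal projection of $f_k$ onto $\mathcal P_{\Omega_k}$.

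Direct differentiation gives $\|(L-k^2)^3f_k\|=O(k^3)$. For $\lambda>\Omega_k^2$ we have $(1+\lambda)/(\lambda-k^2)^3=O(k^{-4})$, uniformly in $\lambda$. Therefore $\|(1+L)(f_k-p_k)\|=O(1/k)$, and so $f_k-p_k\to0$ uniformly on $\overline D$.

It follows that $\sum_jw_jp_k(x_j)^2\to0$, while $\|p_k\|$ stays bounded away from zero. Thus the smallest eigenvalue of $A$ tends to zero. The largest is at least $1$, as constant functions show. ∎

**Remark.** We have obtained the sharp threshold only in the plane. For $d\ge4$ points have zero $H^2$ capacity, so Theorem 3.1 fails with any constant. We do not know whether it holds for $d=3$. For general convex domains with $d\ge3$, Theorem 2.1 leaves the range $\log2\le\Omega\delta<\pi/2$ open. We also do not claim that the exponent $6$ is optimal.

## 5. Examples: cosine polynomials and splines

On a rectangle, $\mathcal P_\Omega$ consists of cosine polynomials. In this case the auxiliary function $u$ can be written down, and we obtain an explicit bound. Its growth near the threshold has the same order as that of the one-dimensional bound in [8].

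**Theorem 5.1.** *If $D\subset\mathbb R^2$ is a rectangle and $\theta=\Omega\delta<\pi/2$, then*

$$\kappa(A)\le\frac{8\pi e^{2\theta}}{(\pi/2-\theta)^2}.$$

*Proof.* Assume for the moment that $\delta<R<\pi/2$. Repeated reflection in the sides of $D$ extends $p\in\mathcal P_\Omega$ to a smooth periodic function. It extends $X$ to a periodic set $\tilde X$ with covering radius $\delta$ in $\mathbb R^2$. Define

$$u(x)=\max_{c\in\mathbb R^2}\big(\operatorname{dist}(c,\tilde X)^2-|x-c|^2\big).$$

This function is periodic and satisfies $0\le u\le\delta^2$. The function $\varphi=(u+|x|^2)/2$ is convex, being a maximum of affine functions with gradients $c$.

For $x=y\in\tilde X$, the maximum is attained by every $c$ in the Voronoi cell $V_y$. Hence $V_y\subset\partial\varphi(y)$. These cells cover the plane, so the Monge–Ampère measure of $\varphi$ consists of the point masses $|V_y|$ at the points $y\in\tilde X$.

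Let $u_\eta$ be a standard mollification of $u$, with associated $P_\eta$ and $Z_\eta$. Then $P_\eta\succeq0$ and $u_\eta\ge0$. Convexity of $u_\eta+|x|^2$ gives

$$u_\eta(x)+|Z_\eta(x)|^2\le u_\eta\big(x-Z_\eta(x)\big)\le\delta^2.$$

So Lemma 3.2 applies, and we integrate (3.4) over a period. The divergence has integral zero, and $\int|\nabla^2p|^2=\int(\Delta p)^2$. Monge–Ampère measures converge weakly under locally uniform convergence of convex functions [11, Chapter 1]. Letting $\eta\to0$ and then $R\to\delta$, and using the reflection symmetry, we find

$$\|p\|^2\le\|\Delta p\|^2+2g(\delta)\sum_jw_jp(x_j)^2.$$

After a dilation this becomes, for arbitrary $\delta$ and every $0<\vartheta<\pi/2$,

$$\|p\|^2\le(\delta/\vartheta)^4\|\Delta p\|^2+2g(\vartheta)\sum_jw_jp(x_j)^2. \tag{5.1}$$

Put $\varepsilon=\pi/2-\theta$ and $\vartheta=\pi/2-\varepsilon/2$. Then $1-(\theta/\vartheta)^4\ge1-\theta/\vartheta\ge\varepsilon/\pi$. Moreover $a(\vartheta)\le4/\pi$ and $\tan\vartheta/\vartheta\le1/\cos\vartheta\le\pi/\varepsilon$, so $g(\vartheta)\le4/\varepsilon$.

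By (5.1), the smallest eigenvalue of $A$ is at least $\varepsilon^2/(8\pi)$. Theorem 2.1 bounds the largest. ∎

On the unit square, the cosine polynomials of degrees $M_x,M_y$ considered in [8] form a subspace of $\mathcal P_\Omega$ with $\Omega=\pi(M_x^2+M_y^2)^{1/2}$. With orthonormal basis functions and Voronoi weights, the bound therefore applies to them whenever $2\delta(M_x^2+M_y^2)^{1/2}<1$.

Our second example is spline interpolation. Let $m\ge2$ and $f\in\operatorname{dom}L^{m/2}$. Let $I_Xf$ minimize $\|L^{m/2}s\|$ among all $s\in\operatorname{dom}L^{m/2}$ that agree with $f$ on $X$. For $m=2$ this is the thin-plate spline with Neumann boundary conditions.

**Theorem 5.2.** *Let $m\ge2$ and $0\le l<m$.*

*(i) On a bounded convex domain $D\subset\mathbb R^2$, every $f\in\operatorname{dom}L^{m/2}$ satisfies*

$$\|L^{l/2}(f-I_Xf)\|\le(2\delta/\pi)^{m-l}\,\|L^{m/2}f\|.$$

*No method of recovery from the values $f(x_j)$ satisfies this for all $X$ with a smaller constant.*

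*(ii) If $f\in H^m(\mathbb R^2)$ vanishes on a set with covering radius $\delta$ in $\mathbb R^2$, then*

$$\|(-\Delta)^{l/2}f\|_{L^2(\mathbb R^2)}\le(2\delta/\pi)^{m-l}\,\|(-\Delta)^{m/2}f\|_{L^2(\mathbb R^2)},$$

*and the constant is optimal.*

*Proof.* (i) Put $h=f-I_Xf$, and assume that $h\ne0$. The minimizing property makes $L^{m/2}h$ orthogonal to $L^{m/2}I_Xf$, so $\|L^{m/2}h\|\le\|L^{m/2}f\|$.

By Hölder's inequality the function $s\mapsto\log\|L^{s/2}h\|$ is convex on $[0,m]$. By Theorem 3.1 its mean slope on $[0,2]$ is at least $\log(\pi/(2\delta))$. Its mean slope on $[l,m]$ is no smaller, which gives the estimate.

The functions $f_k$ from Section 4 satisfy $\|L^{s/2}f_k\|=(1+o(1))k^s\|f_k\|$. For even integers $s$ this follows by differentiation, and for all $s\ge0$ it then follows by the same convexity. Since $f_k$ and $-f_k$ have the same samples on $X_k$, every method has error at least $\|L^{l/2}f_k\|$ on one of them. This proves optimality.

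(ii) Let $\chi\in C_c^\infty(\mathbb R^2)$ equal $1$ near the origin. The function $\chi(x/n)f(x)$ belongs to the domain of the Neumann Laplacian of a sufficiently large disc. For every $\eta>0$ it vanishes on a finite subset of that disc with covering radius at most $\delta+\eta$.

Apply Theorem 3.1, and let $\eta\to0$ and then $n\to\infty$. This gives the case $l=0$, $m=2$. The other cases and the optimality follow as in (i). ∎
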